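# A short proof of the oracle inequality for change-points in the mean of stationary graph signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of de la Concha, Vayatis and Kalogeratos (2021), an oracle inequality for a Lasso-based detector of *change-points in a stream of graph signals*. As printed, the theorem is false for every horizon $T\ge2$, because its lower bound on the Lasso parameter is divided by $T$. We remove that divisor, leave everything else unchanged, and prove the theorem in a few lines with leading constant 3. The proof *clips the noise* and estimates one scalar integral. It uses no model selection theorem, no concentration or maximal inequality, and no count of segmentations. It also covers the printed range of the parameter, where the constant must grow as a power of the graph size, and it gives the exact exponent. A second short argument removes all the remainder terms.

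## 1 Introduction

Segmenting a signal means cutting it into intervals on which its behavior is stable. When the number of intervals is unknown, it is usually selected by penalized least squares. The selection is then justified by an oracle inequality, which compares the estimator with the best deterministic candidate (Birgé and Massart, 2001; Lebarbier, 2005; Arlot et al., 2019).

De la Concha, Vayatis and Kalogeratos (2021), hereafter CVK, brought this method to *streams of graph signals*. Their detector works on Graph Fourier coefficients and penalizes both their $\ell_1$ norm and the number of segments. Their main result, Theorem 1, is an oracle inequality for the penalized risk.

The only proof we know of is theirs, which follows Massart and Meynet (2011). It introduces one $\ell_1$-ball for each segmentation and each integer radius, bounds its Gaussian width, and assigns it a weight by counting segmentations. It then invokes a selection theorem for non-linear models that rests on Gaussian concentration (Massart, 2007, Theorem 4.18). The familiar elementary Lasso argument (e.g. Rigollet and Tsybakov, 2011) is not a substitute. It needs the Lasso parameter to dominate all $Tp$ noise entries, where $T$ is the horizon and $p$ the graph size, so it asks for a level of order $\sqrt{\log(Tp)}$ instead of $\sqrt{\log p}$.

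Our contribution is a direct proof. We write the noise as a clipped part plus an excess. The $\ell_1$ penalty absorbs the clipped part and the squared error absorbs the excess, whatever segmentation is selected. The statement needs one correction: we show that its condition on the Lasso parameter must not be divided by $T$.

The tools are not new. Controlling a Lasso through the $\ell_2$ norm of the soft-thresholded noise appears in Sun and Zhang (2013) and, for convex denoising, in Oymak and Hassibi (2016). The scalar integral is the risk of soft-thresholding at zero (Donoho and Johnstone, 1994). Our counterexample is in the spirit of minimal penalties (Birgé and Massart, 2007) and of the noise barrier of Bellec (2018). Our remainder-free bound uses a penalized Shtarkov integral, as in Grünwald and Mehta (2019), together with its translation invariance (see Mourtada, 2023) and a one-dimensional computation found in Miyaguchi and Yamanishi (2019). What we add is their use for this non-convex detector. No result of these papers is needed in the proofs.

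Sec. 2 fixes the notation and Sec. 3 recalls the detector and the claim of CVK. Sec. 4 states and discusses the results, and Appendix A proves them.

## 2 Basic concepts and notations

For $A,B\in\mathbb R^{T\times p}$, with entries $A_t^{(i)}$ and $B_t^{(i)}$, we use the time-averaged quantities
$$
\langle A,B\rangle=\frac1T\sum_{t,i}A_t^{(i)}B_t^{(i)},\qquad
\|A\|^2=\langle A,A\rangle=\frac{\|A\|_F^2}{T},\qquad
|A|_1=\frac1T\sum_{t,i}|A_t^{(i)}|.
$$
Throughout, $Z$ is a standard Gaussian variable, $\varphi$ is its density, and $x_+=\max(x,0)$.

**Definition 1.** Fix a graph on $p$ nodes and a shift operator $U\Theta U^\top$ with $U$ orthogonal, such as its Laplacian. The **Graph Fourier Transform** (GFT) of a signal $y\in\mathbb R^p$ is $U^\top y$. A centered random signal is **stationary** when its GFT has a diagonal covariance matrix.

**Definition 2.** **Soft-thresholding** at level $h\ge0$ is the map $S_h(x)=\operatorname{sign}(x)(|x|-h)_+$, applied entrywise to matrices. It is odd, and the **clipped** value $x-S_h(x)$ lies in $[-h,h]$.

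## 3 Change-point detection in the spectral domain

### 3.1 Problem formulation

Consider $T$ independent Gaussian graph signals whose residuals are stationary with a common known covariance. As in Sec. 4 of CVK, we take their GFTs and standardize them. Dropping the tildes used there, we observe
$$
Y=\mu^*+\xi\in\mathbb R^{T\times p},
$$
where the entries of $\xi$ are independent $\mathcal N(0,\epsilon^2)$ variables. The mean $\mu^*$ is arbitrary.

A segmentation $\tau=\{0=\tau_0<\dots<\tau_d=T\}$ has $d_\tau=d$ segments, of lengths $I_l=\tau_l-\tau_{l-1}$. Let $F_\tau$ be the space of matrices whose rows agree within each segment. A *candidate* is a pair $(\mu,\tau)$ with $\mu\in F_\tau$. For a candidate, the norm $\|\mu\|_{[\tau]}=\frac1T\sum_lI_l\|\mu_{\tau_l}\|_1$ of CVK equals $|\mu|_1$, so it does not depend on $\tau$.

### 3.2 Penalized cost function and the claimed inequality

***Lasso-based detector.*** Given $\lambda,c_1,c_2\ge0$, the estimator $(\hat\mu,\hat\tau)$ is a measurably chosen candidate minimizing
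$$
\|Y-\mu\|^2+\lambda|\mu|_1+\operatorname{pen}(d_\tau),\qquad
\operatorname{pen}(d)=\frac dT\Big(c_1+c_2\log\frac Td\Big). \tag{1}
$$
Its quality is measured by the penalized loss
$$
R(\mu,\tau)=\|\mu-\mu^*\|^2+\lambda|\mu|_1+\operatorname{pen}(d_\tau).
$$
We write $\hat R=R(\hat\mu,\hat\tau)$, and $R^*$ for the infimum of $R$ over all candidates.

***The statement of CVK.*** Their Theorem 1 assumes
$$
\lambda\ge\frac{3\sqrt2\,\epsilon\sqrt{\log p+L}}{T}, \tag{2}
$$
$$
c_1\ge6\sqrt2\,\epsilon^2,\qquad c_2\ge3\sqrt2\,\epsilon^2,\qquad L>\log2. \tag{3}
$$
For a constant $K>1$ and $\gamma=\big(\sqrt{\log p+L}-\sqrt{\log 2p}\big)/K>0$, it asserts
$$
\mathbb E\hat R\le C(K)\Big[R^*+2\lambda\epsilon+\Big(1+\frac1{(e^\gamma-1)(e-1)}\Big)\epsilon^2\Big]. \tag{4}
$$

***The corrected condition.*** We replace Ineq. 2 by
$$
\lambda\ge3\sqrt2\,\epsilon\sqrt{\log p+L}. \tag{5}
$$
This is the level that CVK themselves use in their Lemma 1. The divisor enters their proof when they check the penalty condition of Massart and Meynet with its right-hand side divided by $T$.

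## 4 Noise clipping approach

The first result contains the corrected theorem of CVK.

**Theorem 1.** *For all $\lambda,c_1,c_2\ge0$ and $\theta\in(0,1)$,*
$$
(1-\theta)\,\mathbb E\hat R\le R^*+\frac{p\epsilon^2}{\theta}\exp\Big(-\frac{\theta^2\lambda^2}{8\epsilon^2}\Big). \tag{6}
$$
*In particular, if $L>\log 2$ and $\lambda$ satisfies Ineq. 5, then*
$$
\mathbb E\hat R\le3R^*+\tfrac92e^{-L}\epsilon^2\le3\,(R^*+\epsilon^2), \tag{7}
$$
*so Ineq. 4 holds with $C(K)=3$ for every $K>1$.*

The proof uses only that $\operatorname{pen}\ge0$ and that each noise entry is $\mathcal N(0,\epsilon^2)$. It needs neither the lower bounds on $c_1,c_2$ nor independence. It also applies when the number of segments is capped, with the same cap in $R^*$.

One may instead keep Ineq. 2 and read the $\ell_1$ term in the cost and the loss as the unnormalized sum $\lambda\sum_{t,i}|\mu_t^{(i)}|$. Theorem 1, applied with $T\lambda$, proves Ineq. 4 under that reading too. The next result shows that some correction is unavoidable.

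**Theorem 2.** *Let $\mu^*=0$. For all $\lambda,c_1,c_2\ge0$,*
$$
\mathbb E\|\hat\mu-\mu^*\|^2\ge p\epsilon^2\exp\Big(-\frac12\Big(\frac{\lambda}{2\epsilon}+2\Big)^2\Big)-c_1. \tag{8}
$$
*Fix $T,\epsilon,c_1,c_2,K$ and $0<\kappa<2\sqrt2$, and take $L=1$ and $\lambda=\kappa\epsilon\sqrt{\log p+L}$. As $p\to\infty$, the left-hand side of Ineq. 4 is at least $p^{1-\kappa^2/8-o(1)}$, while its bracket is $O(\sqrt{\log p})$.*

Ineq. 2 allows $\kappa=3\sqrt2/T$, so *the printed statement fails for every $T\ge2$*. For $T=1$ it coincides with the corrected one.

Theorems 1 and 2 match in two respects.

1. **The critical level.** For $\kappa>2\sqrt2$ and $\lambda\ge\kappa\epsilon\sqrt{\log p+L}$, the choice $\theta=2\sqrt2/\kappa$ gives Ineq. 4 with a constant depending only on $\kappa$. The critical value is thus $\kappa=2\sqrt2$ at every horizon, and Ineq. 5 is within a factor $3/2$ of it.
2. **The printed range.** For $T\ge2$ and $\lambda$ as in Ineq. 2, Theorem 1 gives Ineq. 4 with the constant $p^{1-9\theta^2/(4T^2)}/(\theta(1-\theta))$, where $\theta$ may be arbitrarily close to 1. For fixed $T\ge 2$, the best constant under the printed hypotheses is therefore $p^{1-9/(4T^2)+o(1)}$.

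The remainder in Ineq. 4 does not vanish as $T$ grows. Our last result, which is not needed for the theorem of CVK, removes it by using independence and the form of $\operatorname{pen}$.

**Theorem 3.** *Let $\lambda>0$, $a=\lambda/(2\sqrt2\,\epsilon)$ and $q=2p\,\varphi(a)/a$. If $c_1\ge4(1+\log2+q)\epsilon^2$ and $c_2\ge4\epsilon^2$, then*
$$
\mathbb E\hat R\le(2+\sqrt2)\,R^*.
$$
*These conditions hold under Ineqs. 3 and 5.*

Since any $\lambda>0$ is allowed, Theorem 3 also gives another repair of the printed statement: keep Ineq. 2 and let $c_1$ grow with $q$.

## 5 Conclusion

Once its condition on $\lambda$ is corrected, the oracle inequality of CVK follows from clipping the noise at a level proportional to $\lambda$. A matching lower bound shows that this argument reaches the critical level of $\lambda$. The penalty on the number of segments is needed only to remove the remainder. We have not treated the variable selection detector of CVK or the localization of the change-points.

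## A Proof of Theorems 1, 2 and 3

***Proof of Theorem 1.*** Fix a candidate $(\mu,\tau)$. Its cost in Eq. 1 is at least that of $(\hat\mu,\hat\tau)$. Substituting $Y=\mu^*+\xi$ and expanding the squares gives
$$
\hat R\le R(\mu,\tau)+2\langle\xi,\hat\mu-\mu\rangle. \tag{9}
$$
Write $\xi=u+v$ with $v=S_{\theta\lambda/2}(\xi)$, so that the entries of $u$ are at most $\theta\lambda/2$ in absolute value. The variable $N=2\langle v,\mu^*\rangle-2\langle\xi,\mu\rangle$ has mean zero, because $S_{\theta\lambda/2}$ is odd. Using $2xy\le\theta x^2+y^2/\theta$ and $\operatorname{pen}\ge0$,
$$
\begin{aligned}
2\langle\xi,\hat\mu-\mu\rangle
&=2\langle u,\hat\mu\rangle+2\langle v,\hat\mu-\mu^*\rangle+N\\
&\le\theta\lambda|\hat\mu|_1+\theta\|\hat\mu-\mu^*\|^2+\|v\|^2/\theta+N\\
&\le\theta\hat R+\|v\|^2/\theta+N.
\end{aligned}
$$
Hence $(1-\theta)\hat R\le R(\mu,\tau)+\|v\|^2/\theta+N$. With $a=\theta\lambda/(2\epsilon)$ we have $\mathbb E\|v\|^2=p\epsilon^2\,\mathbb E(|Z|-a)_+^2$, and
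$$
\mathbb E(|Z|-a)_+^2=2\int_0^\infty s^2\varphi(a+s)\,ds\le 2e^{-a^2/2}\int_0^\infty s^2\varphi(s)\,ds=e^{-a^2/2}.
$$
Taking expectations and then the infimum over candidates proves Ineq. 6. For $\theta=2/3$, Ineq. 5 reads $a^2/2\ge\log p+L$, which gives Ineq. 7. ∎

***Proof of Theorem 2.*** The cost of $(s\hat\mu,\hat\tau)$, $s>0$, is minimal at $s=1$. Differentiating in $s$ gives $2\langle Y,\hat\mu\rangle-\lambda|\hat\mu|_1=2\|\hat\mu\|^2$. The minimal cost is therefore
$$
\|Y\|^2-\|\hat\mu\|^2+\operatorname{pen}(d_{\hat\tau}).
$$
Compare it with the cost of $w=S_{\lambda/2}(Y)$ on the segmentation with $T$ segments. Entrywise, $(Y-w)^2+\lambda|w|=Y^2-w^2$, and $\operatorname{pen}(T)=c_1$, so this cost is $\|Y\|^2-\|w\|^2+c_1$. It follows that $\|\hat\mu\|^2\ge\|w\|^2-c_1$.

When $\mu^*=0$, with $a=\lambda/(2\epsilon)$,
$$
\mathbb E\|w\|^2=2p\epsilon^2\int_0^\infty s^2\varphi(a+s)\,ds
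\ge2p\epsilon^2\varphi(a+2)\int_0^2s^2\,ds\ge p\epsilon^2e^{-(a+2)^2/2},
$$
since $16/3>\sqrt{2\pi}$. This proves Ineq. 8.

For $\lambda=\kappa\epsilon\sqrt{\log p+1}$ we have $(a+2)^2/2=\frac{\kappa^2}8\log p+O(\sqrt{\log p})$, which gives the stated growth of $\mathbb E\hat R\ge\mathbb E\|\hat\mu\|^2$. In the bracket of Ineq. 4, the candidate $(0,\{0,T\})$ shows that $R^*\le\operatorname{pen}(1)=O(1)$. Finally, $2\lambda\epsilon=O(\sqrt{\log p})$ and
$$
\frac1{e^\gamma-1}\le\frac1\gamma=K\,\frac{\sqrt{\log p+1}+\sqrt{\log2p}}{1-\log2}=O(\sqrt{\log p}).\qquad∎
$$

***Proof of Theorem 3.*** By rescaling, assume $\epsilon=1$. Set $\theta=1/\sqrt2$, let $\phi$ be the standard Gaussian density on $\mathbb R^{T\times p}$, and define
$$
g(z)=\sup_{(\mu,\tau)}\ \phi(z-\theta\mu)\exp\Big(-\frac T4\big(\lambda|\mu|_1+\operatorname{pen}(d_\tau)\big)\Big),
\qquad Q=\frac{g(\xi+\theta\mu^*)}{\phi(\xi)},
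$$
where the supremum is over candidates. Then $\mathbb EQ=\int g$, whatever $\mu^*$ is. Evaluating the supremum at $(\hat\mu,\hat\tau)$ and using $\theta^2/2=1/4$ gives
$$
\frac{\theta T}2\Big(2\langle\xi,\hat\mu-\mu^*\rangle-\theta\hat R\Big)\le\log Q\le Q-1.
$$
By Ineq. 9, every fixed candidate therefore satisfies
$$
(1-\theta)\hat R\le R(\mu,\tau)+2\langle\xi,\mu^*-\mu\rangle+\frac2{\theta T}(Q-1).
$$
The middle term is centered and $1/(1-\theta)=2+\sqrt2$, so it suffices to show that $\int g\le1$.

Bounding the maximum over $\tau$ by a sum,
$$
\int g=\mathbb E\,\frac{g(\xi)}{\phi(\xi)}\le\sum_\tau e^{-T\operatorname{pen}(d_\tau)/4}\,\mathbb Ee^{M_\tau},
\qquad
M_\tau=\sup_{\mu\in F_\tau}T\Big(\theta\langle\xi,\mu\rangle-\frac{\|\mu\|^2+\lambda|\mu|_1}4\Big).
$$
Fix $\tau$ with $d$ segments. The $pd$ variables $Z_{l,i}=I_l^{-1/2}\sum_{\tau_{l-1}<t\le\tau_l}\xi_t^{(i)}$ are independent standard Gaussians. In the coordinates $b_{l,i}=\theta\sqrt{I_l}\,\mu_{\tau_l}^{(i)}$ the supremum separates, and $I_l\ge1$ gives
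$$
M_\tau=\sum_{l,i}\sup_{b\in\mathbb R}\Big(Z_{l,i}\,b-\frac{b^2}2-a\sqrt{I_l}\,|b|\Big)\le\frac12\sum_{l,i}(|Z_{l,i}|-a)_+^2.
$$
Moreover,
$$
\mathbb Ee^{(|Z|-a)_+^2/2}\le1+2\int_0^\infty e^{s^2/2}\varphi(a+s)\,ds=1+\frac{2\varphi(a)}a\le e^{q/p},
$$
so $\mathbb Ee^{M_\tau}\le e^{qd}$. There are $\binom{T-1}{d-1}\le(eT/d)^d$ segmentations with $d$ segments. The conditions on $c_1$ and $c_2$ now yield
$$
\int g\le\sum_{d=1}^Te^{d(1+q-c_1/4)}\Big(\frac Td\Big)^{d(1-c_2/4)}\le\sum_{d\ge1}2^{-d}=1.
$$

It remains to check those conditions under Ineqs. 3 and 5. There $a\ge\frac32\sqrt{\log 2p}\ge\sqrt{2\log2p}>1$, so $q\le1/\sqrt{2\pi}<0.4$. Thus $4(1+\log2+q)<8.4<6\sqrt2$, and also $4<3\sqrt2$. ∎
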